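\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bfseries A Viscous Fluid Never Comes to Rest:\\[4pt]
An A Priori Lower Bound for the Navier--Stokes Energy\\[4pt]
Through Singular Times}

\vspace{0.8cm}
\begin{minipage}{0.85\textwidth}\small
\textbf{Abstract.} We prove a lower bound for the energy of every suitable
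Leray--Hopf solution of the unforced Navier--Stokes equations, on the torus
$\T^3$ or in a smooth bounded domain with no-slip walls. If $M\ge2$,
$\|u_0\|_{L^2}\le M$ and $\|u_0\|_{V'}\ge 1/M$, then
$\|u(t)\|_{L^2}\ge\exp\bigl(-(1+t)\exp\exp(M^C)\bigr)$ for all $t\ge0$.
The solution may have any number of singularities, of any type, in the interior
or on the wall. In particular it cannot vanish in finite time, it is nonzero
almost everywhere at each positive time, and it decays at exactly the rate of a
Stokes eigenvalue. The proof moves a Carleman weight through the flow according
to a clock that runs forward when the dissipation is moderate and backward during
bursts.

\medskip
\noindent\textbf{MSC 2020 codes:} 35Q30; 76D05; 35B60; 35B45; 35B40.
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

An unforced viscous fluid in a bounded container loses energy at least
exponentially fast. This follows from the energy inequality of Leray \cite{leray}
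and Hopf \cite{hopf}, and it holds whether or not the flow stays smooth. The known
estimates in the opposite direction need smoothness. They break down at a singular
time, when energy may pass to arbitrarily small scales and be dissipated
arbitrarily fast.

The gap can be described by a change of time variable. The \emph{energy clock}
\[
\vartheta(t)=\log\bigl(\|u_0\|_{L^2}/\|u(t)\|_{L^2}\bigr)
\]
satisfies $\vartheta'=\|\nabla u\|_{L^2}^2/\|u\|_{L^2}^2$ along a smooth flow of unit
viscosity. Can a singularity send this clock to infinity at a finite physical
time? In other words, can a fluid bring itself to rest by blowing up?

We show that it cannot. For every suitable Leray--Hopf solution,
\begin{equation}\label{eq:clock}
\lambda_1t\le\vartheta(t)\le(1+t)\exp\exp(M^C),
\end{equation}
where $\lambda_1$ is the first Stokes eigenvalue and $M$ measures the size and the
frequency of the initial datum. The first inequality is classical. The second is
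the content of Theorem~\ref{thm:main}.

\subsection{Lower Bounds and Backward Uniqueness}

For strong solutions, backward uniqueness and lower bounds go back to Masuda
\cite{masuda}, Dyer and Edmunds \cite{dyer}, and Bardos and Tartar \cite{bt}. Foias
and Saut \cite{fs} showed that a nonzero global strong solution is asymptotic to a
decaying Stokes eigenfunction. A weak solution is eventually strong, but these
results do not exclude that it has already vanished by then.

On $\R^3$ a suitable solution is regular outside a large ball. The backward
uniqueness theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ess} applies there
and excludes extinction. This argument needs an unbounded region of regularity,
since the heat equation in a ball can be driven to zero from the boundary. Its
quantitative versions \cite{tao21,bp,double} assume a bound on a critical norm,
and the backward uniqueness theorem of Lei, Yang and Yuan \cite{lyy} concerns
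bounded solutions. We know of no published result that excludes extinction of weak
solutions on $\T^3$ or in a bounded domain.

Estimates that do not presuppose regularity are of particular interest now that
blowup with a smooth force \cite{openai,leiren} and nonunique unforced Leray--Hopf
solutions \cite{hwy,hqsz} have been reported.

\subsection{Temporal lifting and the idea of the proof}

Camlin \cite{camlin} proposed to treat singular behavior by a \emph{temporal
lifting}, a change of clock adapted to $\|\nabla u\|$. Relabeling the time slices of
$u$ leaves each slice as singular as it was. We therefore apply an adapted clock to
a Carleman weight, and we allow the clock to run backward.

Suppose that $u(T)=0$, and consider the times $T-t\approx\sigma$ as $\sigma$
decreases geometrically. There is a small ball in which the vorticity is
negligible. Such a ball loses at most $\sigma^{1/7}$ of its radius in passing to the
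next scale. At most scales it gains $c/\log(1/\sigma)$, because its boundary can be
advanced at high speed while the dissipation is moderate and withdrawn during
bursts. The losses are summable and the gains are not. Hence the vorticity is
eventually negligible outside a wall layer of thickness $\sigma^{9/10}$. This is much
thinner than the viscous length $\sigma^{1/2}$, and so thin a layer cannot support
enough energy for a singularity. The classical theory then applies. No Carleman
estimate and no partial regularity theory at the wall are needed.

Several ingredients are borrowed. A front that recedes according to the size of
the solution appears in Tao's enstrophy localization \cite{tao13}. The removal of
the harmonic pressure follows Wolf \cite{wolf}, and Lemma~\ref{lem:persist} is a
relative of the local smoothing theorem of Jia and \v Sver\'ak \cite{js}. The
computation in Lemma~\ref{lem:identity} is the standard one for Carleman
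inequalities; compare \cite{ess,tao21}. The regularized distance in
Lemma~\ref{lem:front} is Lieberman's \cite{lieberman}.

\section{Preliminaries}

\subsection{Function Spaces and Suitable Solutions}

Let $\Omega$ be $\T^3=\R^3/\mathbb Z^3$ or a bounded connected open subset of $\R^3$
with smooth boundary. Put $d(x)=\operatorname{dist}(x,\partial\Omega)$, with
$d\equiv1/4$ on the torus. Let $\mathcal V$ be the space of divergence-free fields in
$C_c^\infty(\Omega)^3$, with mean zero in the periodic case. Let $H$ and $V$ be its
closures in $L^2$ and $H^1$, and let $V'$ be the dual of $V$. We study
\begin{equation}\label{eq:ns}
\partial_tu+u\cdot\nabla u+\nabla p-\Delta u=0,\qquad \dv u=0,\qquad
u|_{\partial\Omega}=0,\qquad u(0)=u_0\in H.
\end{equation}
Other viscosities reduce to this case by scaling. We write $\omega=\curl u$ and
$D(t)=\|\nabla u(t)\|_2^2$.

A \emph{Leray--Hopf solution} is a weak solution
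$u\in C_w([0,\infty);H)\cap L^2(0,\infty;V)$ such that
\begin{equation}\label{eq:energy}
\|u(t)\|_2^2+2\int_{t_1}^tD\le\|u(t_1)\|_2^2\qquad\text{for all }t\ge t_1
\end{equation}
holds for $t_1=0$ and for almost every $t_1>0$. It is \emph{suitable} if
$p\in L^{3/2}_{\rm loc}$ and
\[
\partial_t|u|^2-\Delta|u|^2+2|\nabla u|^2+\dv\bigl((|u|^2+2p)u\bigr)\le0
\]
as distributions in the open set $\Omega\times(0,\infty)$. Such solutions exist for
all $u_0\in H$; see \cite{ckn,svw,rrs}. We call $t_1>0$ \emph{admissible} if
$u(t_1)\in V$ and \eqref{eq:energy} holds from $t_1$. Almost every time is
admissible, and at an admissible time $u$ is strongly continuous from the right
in $H$.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on
$\Omega$. We put $Q_r(x,t)=B(x,r)\times(t-r^2,t]$ and use the following known
results.

\smallskip
\noindent\textbf{(F1) Strong solutions} \cite{cf,rrs}. There is $c_0\in(0,1)$ such that
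the following holds at each admissible time $t_1$. If $(t-t_1)D(t_1)^2\le c_0$, then
$u$ is strong on $[t_1,t]$ and $\|u(t)\|_\infty\lesssim(t-t_1)^{-1/2}$. If
$\|u(t_1)\|_2\|\nabla u(t_1)\|_2\le c_0$, then $u$ is strong on $[t_1,\infty)$ and
$\int_{t_1}^\infty\|u\|_\infty^2\,dt\le1$.

\smallskip
\noindent\textbf{(F2) Interior smoothing} \cite{serrin,rrs}. If $|u|\le B/r$ in $Q_r$,
then $|\nabla^ju|\le C(B,j)r^{-1-j}$ in $Q_{r/2}$. In particular $\partial_t\omega$ is
bounded there and
\begin{equation}\label{eq:vort}
\partial_t\omega-\Delta\omega=\omega\cdot\nabla u-u\cdot\nabla\omega .
\end{equation}
By weak continuity, the bounds on $\nabla^j u$ hold on every time slice.

\smallskip
\noindent\textbf{(F3) Partial regularity} \cite{ckn,lin}. If
$\iint_{Q_r}(|u|^{10/3}+|p|^{5/3})\le c_0r^{5/3}$, then $|u|\lesssim1/r$ in $Q_{r/2}$. The
interior singular set has zero one-dimensional parabolic Hausdorff measure.

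\smallskip
\noindent\textbf{(F4) Pressure} \cite{svw}. If $\|u_0\|_2\le M$, $M\ge2$ and
$0<\theta\le\min(1,T)$, then the pressure of mean zero satisfies
$\int_{T-\theta/2}^T\int_\Omega(|u|^{10/3}+|p|^{5/3})\le(M/\theta)^C$. This is Stokes
maximal regularity in $L^{5/3}_tL^{15/14}_x$, applied after a cutoff in time.

\smallskip
\noindent\textbf{(F5) Regularity with a drift} \cite[Theorem 2.2]{js}. Let $h$ be
divergence free with $|h|\le B$ in $Q_1$. Let $(v,q)$ be a suitable weak solution of
\begin{equation}\label{eq:pert}
\partial_tv-\Delta v+(v+h)\cdot\nabla v+v\cdot\nabla h+\nabla q=0,\qquad\dv v=0 .
\end{equation}
If $\iint_{Q_1}(|v|^3+|q|^{3/2})\le c(B)$, then $|v|\le C(B)$ in $Q_{1/2}$.

\smallskip
\noindent\textbf{(F6) Vector potentials} \cite{cm}. The space $\curl H^1_0(\Omega)^3$ is
closed and has finite codimension in $H$. On the torus $H_0^1$ means $H^1$, and the
codimension is zero.

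\begin{lemma}\label{lem:layer}
There are $\xi_1,\dots,\xi_\nu\in\mathcal V$ such that, for all $v\in V$ and $\ell>0$,
\[
\|v\|_2\lesssim\ell\|\nabla v\|_2+\|\curl v\|_{L^2(\{d\ge\ell\})}
+\sum_i|\langle v,\xi_i\rangle|.
\]
\end{lemma}

\begin{proof}
Since $\mathcal V$ is dense in $H$, the space in (F6) has a complement spanned by
fields $\xi_i\in\mathcal V$. By the open mapping theorem,
$v=\curl\Psi+\sum a_i\xi_i$ with $\|\Psi\|_{H^1_0}+\sum|a_i|\lesssim\|v\|_2$. Thus
$\|v\|_2^2=\langle\curl v,\Psi\rangle+\sum a_i\langle v,\xi_i\rangle$. Hardy's inequality
gives $\|\Psi\|_{L^2(\{d<\ell\})}\lesssim\ell\|\nabla\Psi\|_2$, and the claim follows.
\end{proof}

\subsection{Temporal Lifting with a Signed Clock}

\begin{lemma}\label{lem:clock}
Let $0<5b<T$, $J=[T-5b,T-b/2]$ and $t_c=T-3b/2$. Suppose that $K>0$ and
$\int_JD\le Kb/16$. Then there are a closed set $G\subset\R$, a point $t_*\in G$ and a
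$1$-Lipschitz function $\tau\le0$ on $\R$ such that:
\begin{enumerate}
\item $|\R\setminus G|\le b/8$, and $\int_ID\le K|I|$ for every closed interval
$I\subset J$ that meets $G$;
\item $\tau'=-1$ on $\R\setminus G$;
\item $\tau(t_*)=0$, $|t_*-t_c|\le b/4$, and $\tau(t)\le-b/2$ when $|t-t_c|\ge3b/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the set where the uncentered maximal function of $D\mathbf 1_J$ is at most
$K$. The weak type inequality, whose constant is $2$, gives (1). Let
$\tau_0(t_c)=0$, with $\tau_0'=1$ on $G\cap(-\infty,t_c)$ and $\tau_0'=-1$ elsewhere.
Then $\tau_0(t)\le b/4-|t-t_c|$. So $\tau_0$ attains a nonnegative maximum at some
$t_*$ with $|t_*-t_c|\le b/4$. This point lies in $G$, because $\tau_0'=-1$ on the open
set $\R\setminus G$. Take $\tau=\tau_0-\tau_0(t_*)$.
\end{proof}

\subsection{Persistence of Nearly Irrotational Regions}

\begin{lemma}\label{lem:modulus}
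Let $t_1$ be admissible. Suppose that $D(t_1)\le K$,
$\int_{t_1}^{t_1+\theta}D\le K\theta$ and $L:=K\sqrt\theta\ge1$. Then
$W:=\sup_{t_1\le t\le t_1+\theta}\|u(t)-u(t_1)\|_2^2\lesssim\sqrt\theta\,L^{5/3}$.
\end{lemma}

\begin{proof}
Put $a=u(t_1)$. By \eqref{eq:energy} and the equation tested with $a$,
\[
\|u(t)-a\|_2^2\le2\langle a-u(t),a\rangle
=2\int_{t_1}^t\bigl(\langle\nabla u,\nabla a\rangle-\langle u\cdot\nabla a,u-a\rangle\bigr).
\]
The last pairing is at most
$\|u\|_6\|\nabla a\|_2\|u-a\|_3\lesssim K^{1/2}W^{1/4}(D+K)^{3/4}$. Therefore
$W\lesssim K\theta+K^{5/4}\theta W^{1/4}$, which gives
$W\lesssim\sqrt\theta(L+L^{5/3})$.
\end{proof}

The next lemma tolerates a large scaled energy, of size $L^{5/3}$.

\begin{lemma}\label{lem:persist}
For each $B\ge1$ there are $L_0$ and $C_B$ with the following property. Let $t_1$ be
admissible, $\theta>0$, $L\ge L_0$ and $U=B(x,L\sqrt\theta)\subset\Omega$. Put
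$I=[t_1,t_1+\theta]$, and suppose that
\begin{gather*}
\sup_{t\in I}\|u(t)-u(t_1)\|_{L^2(U)}^2+\int_I\!\int_U|\nabla u|^2\le B\sqrt\theta\,L^{5/3},\\
\|u(t_1)\|_{L^2(U)}^2\le B\sqrt\theta\,L^3,\qquad
\|\omega(t_1)\|_{L^2(U)}^2\le\theta^{-1/2}L^{-3}.
\end{gather*}
Then $|\nabla^ju|\le C_B\theta^{-(1+j)/2}$ on
$B(x,\sqrt\theta/8)\times[t_1+\theta/2,t_1+\theta]$ for $0\le j\le3$.
\end{lemma}

\begin{proof}
Rescale so that $x=0$, $t_1=0$ and $\theta=1$. Write $B_r=B(0,r)$ and
$\mathcal R_{il}=(-\Delta)^{-1}\partial_i\partial_l$ on $\R^3$. Constants may depend on $B$.

\emph{Removing the potential flow.} Let $a$ be the gradient of a harmonic function
in $B_L$ with the same normal trace as $u(0)$. Then $|\nabla^ja|\lesssim L^{-j}$ in
$B_{L/2}$. The div--curl estimate in a ball gives
$\|u(0)-a\|_{L^2(B_L)}\lesssim L\|\omega(0)\|_{L^2(B_L)}$. Hence $y=u-a$ satisfies
\[
\|y(0)\|_{L^2(B_L)}^2\lesssim L^{-1},\qquad\sup_t\|y(t)\|_{L^2(B_L)}^2\lesssim L^{5/3}.
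\]
With $\pi=p+|a|^2/2$ and $\mathcal N=\dv(y\otimes y+y\otimes a+a\otimes y)$, we have
$\partial_ty-\Delta y+\mathcal N+\nabla\pi=0$. Define
\[
\pi_1=\mathcal R_{il}(\mathbf 1_{B_{L/2}}y_iy_l),\qquad
\pi_2=2(-\Delta)^{-1}\dv(\mathbf 1_{B_{L/2}}\,y\cdot\nabla a).
\]
Then $\|\nabla\pi_2\|_2\lesssim L^{-1/6}$, and $\pi_3=\pi-\pi_1-\pi_2$ is harmonic in
$B_{L/2}$. So is
\[
k(t):=\int_0^t\nabla\pi_3
=y(0)-y(t)+\int_0^t(\Delta y-\mathcal N-\nabla\pi_1-\nabla\pi_2).
\]
In $B_{L/4}$ the field $k$ equals its convolution with a radial mollifier $\psi$ of
radius $L/8$. Move all derivatives onto $\psi$, and use
$\|\nabla^j\mathcal R_{il}\psi\|_\infty\lesssim L^{-3-j}$ for the term with $\pi_1$. The
largest contribution is that of $y(t)$, and we obtain
\begin{equation}\label{eq:k}
|\nabla^jk|\lesssim L^{-2/3-j}\quad\text{in }B_{L/4}\times[0,1].
\end{equation}

Put $h=a-k$ and $v=u-h=y+k$. Then $|h|\lesssim1$ and $|\nabla h|\lesssim1/L$ in
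$B_{L/4}$, and $v(0)=y(0)$. The harmonic gradient $h$ solves the Navier--Stokes
equations with pressure $\pi_3-|h|^2/2$. Hence $v$ solves \eqref{eq:pert} with
\[
q=\pi_1+\pi_2+\tfrac12(|h|^2-|a|^2).
\]
The field $h$ is smooth in $x$, and $\partial_th$ and its spatial derivatives lie
in $L^{3/2}_tL^\infty_x$. We may therefore expand $|u-h|^2$ in the local energy
inequality, which gives
\begin{equation}\label{eq:lei}
\partial_t|v|^2-\Delta|v|^2+2|\nabla v|^2+\dv\bigl(|v|^2(v+h)+2qv\bigr)
+2v\cdot(v\cdot\nabla h)\le0 .
\end{equation}

\emph{The pressure.} For $0\le j\le5$ let $U_j=B_{2^{-j-2}L}$ and
$q_j=\mathcal R_{il}(\mathbf 1_{U_j}v_iv_l)$. We claim that, for almost every time,
\begin{equation}\label{eq:q}
\|\nabla(q-q_j)\|_{L^2(\frac34U_j)}\lesssim L^{-1/6}.
\end{equation}
The terms $\pi_2$ and $|h|^2-|a|^2$ satisfy this bound, the second by \eqref{eq:k}.
Next, $\pi_1-q_j=\mathcal R_{il}Y_{il}$ with $\|Y\|_1\lesssim L^{5/3}$. In $U_j$ we have
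$\partial_i\partial_lY_{il}=\dv g$, where $g=k\cdot\nabla k-2v\cdot\nabla k$ and
$\|g\|_{L^2(U_j)}\lesssim L^{-5/6}$. Thus
$\mathcal R_{il}Y_{il}-(-\Delta)^{-1}\dv(\mathbf 1_{U_j}g)$ is harmonic in $U_j$.
Mollifying as above bounds its gradient by $CL^{-7/3}$ in $\frac34U_j$. Hence
$\|\nabla(\pi_1-q_j)\|_{L^2(\frac34U_j)}\lesssim L^{-5/6}$, and \eqref{eq:q} follows.

\emph{Five energy estimates.} Let
$E_j=\sup_t\|v\|_{L^2(U_j)}^2+\int_0^1\!\int_{U_j}|\nabla v|^2$. Then
$E_0\lesssim L^{5/3}$ and
$\int_0^1\!\int_{U_j}(|v|^3+|q_j|^{3/2})\lesssim E_j^{3/2}$. Test \eqref{eq:lei} with
$\chi^2$, where $\chi=1$ on $U_{j+1}$ and $\chi$ is supported in $\frac34U_j$. We may
start at time $0$, since $u$ is strongly right continuous there. In the term
containing $q-q_j$, integrate by parts and use \eqref{eq:q} and Young's inequality.
This gives
\[
E_{j+1}\lesssim L^{-1/3}+L^{-1}E_j+L^{-1}E_j^{3/2}.
\]
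So $E_1,\dots,E_5$ are bounded by constant multiples of $L^{3/2}$, $L^{5/4}$,
$L^{7/8}$, $L^{5/16}$ and $L^{-1/3}$.

After we subtract from $q$ its mean over $B_1$, the integral
$\int_0^1\!\int_{B_1}(|v|^3+|q|^{3/2})$ is $O(L^{-1/4})$. For large $L$, (F5) applies in
$Q_{1/2}(0,t)$ for each $t\in[1/2,1]$. Thus $|u|\lesssim1$ in $Q_{1/4}(0,t)$, and (F2)
completes the proof.
\end{proof}

\subsection{Carleman Inequalities}

In this subsection $w$ is a compactly supported vector field with
$w,\partial_sw,\nabla^2w\in L^2$.

\begin{lemma}\label{lem:identity}
Let $\varphi$ and $\mu$ be smooth near the support of $w$, and put $f=e^\varphi w$.
Then
\[
\iint e^{2\varphi}|\partial_sw+\Delta w|^2\ge
\iint4\nabla^2\varphi(\nabla f,\nabla f)+2\mu|\nabla f|^2+\mathcal Z|f|^2,
\]
where
\[
\mathcal Z=4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-4\nabla\varphi\cdot\nabla\varphi_s
+\varphi_{ss}-2\mu(|\nabla\varphi|^2-\varphi_s)-\Delta^2\varphi-\Delta\mu-\mu^2 .
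\]
\end{lemma}

\begin{proof}
By density we may take $w$ smooth. Put $P=|\nabla\varphi|^2-\varphi_s$. Then
$e^\varphi(\partial_s+\Delta)w=Af+Sf$, where
$A=\partial_s-2\nabla\varphi\cdot\nabla-\Delta\varphi$ and $S=\Delta+P$. Integration by
parts gives
\begin{align*}
2\langle Af,Sf\rangle&=\iint4\nabla^2\varphi(\nabla f,\nabla f)
+(2\nabla\varphi\cdot\nabla P-P_s-\Delta^2\varphi)|f|^2,\\
-2\langle\mu f,Sf\rangle&=\iint2\mu|\nabla f|^2-(2\mu P+\Delta\mu)|f|^2 .
\end{align*}
Now use $\|Af+Sf\|^2\ge2\langle Af,Sf\rangle-2\langle\mu f,Sf\rangle-\|\mu f\|^2$.
\end{proof}

\begin{lemma}[Fixed ball]\label{lem:ball}
Let $\varphi=\frac1{32}(1-s)^2(R^2-|x|^2)+s^2$. If $w$ is supported in
$B(0,R)\times(0,1)$, then
\[
\iint e^{2\varphi}(|w|^2+|\nabla w|^2)\le8\iint e^{2\varphi}|\partial_sw+\Delta w|^2 .
\]
\end{lemma}

\begin{proof}
Take $\mu=1/4$ and write $Z=R^2-|x|^2\ge0$. Then
\[
\nabla^2\varphi\ge-\tfrac1{16}I,\qquad
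-4\nabla\varphi\cdot\nabla\varphi_s=\frac{8|\nabla\varphi|^2}{1-s},\qquad
\varphi_{ss}=\frac Z{16}+2,\qquad\varphi_s\ge-\frac Z{16}.
\]
Hence $4\nabla^2\varphi+2\mu I\ge\frac14I$ and $\mathcal Z\ge7|\nabla\varphi|^2+1$. Finally,
$e^{2\varphi}|\nabla w|^2\le2|\nabla f|^2+2|\nabla\varphi|^2|f|^2$.
\end{proof}

\begin{lemma}[Moving front]\label{lem:front}
There is an absolute constant $c>0$ with the following property. Let $0<r_0\le1$,
$0<\eps\le cr_0$, $0<\sigma\le c$ and $N=\log(1/\sigma)$. Let $\varrho:\R\to\R$ be
Lipschitz with constant $\eps/(N\sigma)$, and put $\zeta=\varrho(t)-|x|$. Then there is a
smooth function $z$ on $\{\zeta>0,\ x\ne0\}$ with $0.9\zeta\le z\le1.1\zeta$ such that,
in the region
\[
\mathcal D=\{N\sigma\le z\le\eps/N,\ |x|\ge r_0/8\},
\]
we have $|\nabla z|+\sigma|z_t|+z|\Delta z|\lesssim1$. Moreover, with
\[
\varphi=\sigma^{-1}z^{1+1/N},\qquad m=(N\sigma z)^{-1},
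\]
we have $z/(e\sigma)\le\varphi\le z/\sigma$ in $\mathcal D$, and every $w$ supported in
$\mathcal D$ satisfies
\begin{equation}\label{eq:carleman}
\iint m\,e^{2\varphi}\bigl(|\nabla w|^2+\sigma^{-2}|w|^2\bigr)
\lesssim\iint e^{2\varphi}|\partial_tw-\Delta w|^2 .
\end{equation}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Put $\kappa=\eps/N$, $r=|x|$ and $t'=t/\sigma$. For a standard mollifier $\psi$ on
$(-1,1)$, let $F(z,t)=\int\varrho(t-\sigma z\lambda)\psi(\lambda)\,d\lambda$. Then
$|F-\varrho|\le\kappa z$ and $|F_z|\le\kappa$. The first derivatives of $F$ in $(z,t')$
are mollifications, at scale $z$, of a function bounded by $\kappa$. Hence
$|\partial_{z,t'}^\alpha F|\lesssim\kappa z^{1-|\alpha|}$ for $1\le|\alpha|\le4$.

Define $z>0$ by $z=F(z,t)-r$. Implicit differentiation gives
\[
|z-\zeta|\le\kappa z,\qquad|z_r+1|+|z_{t'}|\lesssim\kappa,\qquad
|\partial^\alpha_{r,t'}z|\lesssim\kappa z^{1-|\alpha|}\quad(2\le|\alpha|\le4).
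\]
In $\mathcal D$ we have $e^{-1}\le z^{1/N}\le1$ and $z\le r$. Since
$\kappa/(\sigma z)=\eps m$, for small $\eps$ we obtain
\begin{gather*}
|\varphi_r|\asymp\sigma^{-1},\qquad\varphi_{rr}\asymp m,\qquad|\varphi_t|\lesssim\sigma^{-2},
\qquad|\varphi_r\varphi_{rt}|+|\varphi_{tt}|\lesssim\eps m\sigma^{-2},\\
|\Delta^2\varphi|+|\Delta m|\lesssim mz^{-2}\le N^{-2}m\sigma^{-2},\qquad
m^2\le N^{-2}m\sigma^{-2}.
\end{gather*}
The tangential eigenvalues of $\nabla^2\varphi$ equal $\varphi_r/r$. They are
$O(\eps m/r_0)$, because $z\le\eps/N$.

Apply Lemma~\ref{lem:identity} with $s=-t$ and $\mu=c'm$. The leading term of
$\mathcal Z$ is $4\varphi_{rr}\varphi_r^2\asymp m\sigma^{-2}$. Choose first $c'$ small,
and then $\eps/r_0$ and $1/N$ small. This gives $\mathcal Z\gtrsim m\sigma^{-2}$ and
$4\nabla^2\varphi+2\mu I\ge c'mI$, from which \eqref{eq:carleman} follows.
\end{proof}

\section{Main Theorem}

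\begin{theorem}[Energy Lower Bound Theorem]\label{thm:main}
Let $\Omega$ be $\T^3$ or a smooth bounded domain in $\R^3$. There is $C=C(\Omega)$ with
the following property. Let $M\ge2$, and let $u$ be a suitable Leray--Hopf solution
of \eqref{eq:ns} with
\[
\|u_0\|_{L^2}\le M,\qquad\|u_0\|_{V'}\ge1/M .
\]
Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\|u(t)\|_{L^2}\ge\exp\bigl(-(1+t)\exp\exp(M^C)\bigr).
\end{equation}
In particular, a suitable Leray--Hopf solution that vanishes at one time vanishes
identically.
\end{theorem}

\begin{proof}
We will choose, in this order and depending only on $\Omega$ and $M$,
\[
r_0=M^{-C_1},\qquad\eps=c_1r_0,\qquad\sigma_n=(\eps/10)^n\quad(n_0\le n\le n_1),\qquad
\eta=\exp(-\sigma_{n_1}^{-2}).
\]
Here $C_1$, $1/c_1$ and $n_0$ are large and depend only on $\Omega$. The integer
$n_1\le\exp(M^C)$ is specified in Step 4. Taking $n_0$ large makes every $\sigma_n$
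smaller than any prescribed negative power of $M$. We use this without further
comment.

Suppose that $\|u(t)\|_2\le\eta$ for some $t$; otherwise \eqref{eq:main} holds. By
weak continuity there is a first such time $T$. We will show that $u$ is a strong
solution from a definite time before $T$ onward.

Let $\Omega_0=\{d\ge r_0\}$. For small $r_0$ this set is connected, and every $x$ with
$d(x)\ge\ell$, where $0<\ell\le r_0$, lies within distance $r_0-\ell$ of it. Call a ball
\emph{$n$-quiet} if there is an admissible time $t_1\in[T-2\sigma_n,T-\sigma_n]$ at which
the integral of $|\omega|^2$ over the ball is at most $\sigma_n$.

\medskip
\noindent\textbf{Step 1: a first quiet ball.}
The equation gives
\[
\|u(t)-u_0\|_{V'}\lesssim\int_0^t(D^{1/2}+M^{1/2}D^{3/4})\lesssim Mt^{1/2}+M^2t^{1/4}.
\]
Hence $T\ge cM^{-12}$. There are at least $cr_0^{-3}$ disjoint balls of radius $8r_0$
in $\Omega$. By (F4), one of them, with center $x_*\in\Omega_0$, satisfies
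\[
\iint_{Q_{8r_0}(x_*,T)}(|u|^{10/3}+|p|^{5/3})\le M^Cr_0^3\le c_0(8r_0)^{5/3},
\]
provided $C_1$ is large. By (F3) and (F2), $|\nabla^2u|+|\partial_t\omega|\le M^C$ in
$Q_{2r_0}(x_*,T)$. Interpolating with $\|u(T)\|_2\le\eta$, we find
\[
\|\omega(T-s)\|_{L^2(B(x_*,r_0))}^2\le M^C(\eta+s^2)\qquad(0\le s\le r_0^2).
\]
So $B(x_*,r_0)$ is $n_0$-quiet.

\medskip
In Steps 2 and 3 we fix $n_0\le n<n_1$ and an $n$-quiet ball $B(x_0,\rho)$, with
$x_0\in\Omega_0$ and $r_0/4\le\rho\le r_0$. We place the origin at $x_0$ and write
\[
\sigma=\sigma_n,\qquad b=\sigma_{n+1}=\eps\sigma/10,\qquad\rho'=\rho-\sigma^{1/7}.
\]

\noindent\textbf{Step 2: a quiet ball shrinks very little.}
We claim that
\begin{equation}\label{eq:back}
\int_{T-5b}^T\int_{|x|\le\rho'}e^{8(\rho'-|x|)/\sigma}\bigl(|\omega|^2+|\nabla\omega|^2\bigr)
\le\sigma^{21}.
\end{equation}
In particular, $B(x_0,\rho')$ is $(n+1)$-quiet.

Let $t_1$ be as in the definition of a quiet ball. Apply Lemma~\ref{lem:persist} with
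$B=1$, $\theta=T-t_1$ and $L=\sigma^{-1/3}$. Its hypotheses hold because
$\sqrt\theta L^{5/3}\ge\sigma^{-1/18}\ge5M^2$ and $\theta^{-1/2}L^{-3}\ge\sigma$. With
$\rho_1=\rho-2\sigma^{1/6}$, we get
\begin{equation}\label{eq:static}
|\nabla^ju|\lesssim\sigma^{-(1+j)/2}\qquad(|x|\le\rho_1,\ \ T-\sigma/2\le t\le T,\ \ j\le3).
\end{equation}
Put $R=\rho_1/\sqrt{\eps\sigma}$, so that $R^2\lesssim1/\sigma$, and let
$w(x,s)=\eps\sigma\,\omega(\sqrt{\eps\sigma}\,x,T-\eps\sigma s)$. In $B(0,R)\times[0,1]$,
\[
|w|+|\nabla w|+|\partial_sw|\lesssim1,\qquad
|\partial_sw+\Delta w|\lesssim\sqrt\eps\,(|w|+|\nabla w|).
\]
Interpolation between \eqref{eq:static} and $\|u(T)\|_2\le\eta$ gives
$\|w(0)\|_{L^2(B(0,R))}^2\le\sigma^{-C}\eta$.

Apply Lemma~\ref{lem:ball} to $w$ times a cutoff equal to one for $|x|\le R-1$ and
$\sqrt\eta\le s\le1-1/R$. The lower order terms are absorbed, since $\eps$ is small.
Where $|x|\ge R-1$ or $s\ge1-1/R$, we have $\varphi\le R/16+1$. The corresponding
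cutoffs therefore contribute at most $CR^5e^{R/8}$. The cutoff near $s=0$ contributes
at most
\[
Ce^{R^2/16}\eta^{-1}\int_0^{\sqrt\eta}(\sigma^{-C}\eta+R^3s^2)\,ds\le1,
\]
because $\eta\le\exp(-\sigma^{-2})$. The weighted integral of $|w|^2+|\nabla w|^2$ over
$s\le\sqrt\eta$ is at most $1$ for the same reason. Thus
\[
\int_0^{1/2}\!\!\int_{|x|\le R-1}e^{R(R-|x|)/64}(|w|^2+|\nabla w|^2)\le\exp(C\sigma^{-1/2}).
\]
In the original variables the exponent on the left is
$\rho_1(\rho_1-|x|)/(64\eps\sigma)$. This is at least $8(\rho_1-|x|)/\sigma$ if $c_1$ is
small. Since $\rho_1-\rho'\ge\sigma^{1/7}/2$, the left side of \eqref{eq:back} is at most
$\exp(C\sigma^{-1/2}-4\sigma^{-6/7})$. This proves \eqref{eq:back}.

\medskip
\noindent\textbf{Step 3: at a good scale a quiet ball grows.}
Put
\[
N=\log(1/\sigma),\qquad\beta=\frac{\eps}{N\sigma},\qquad K=\eps\beta,\qquad
J=J_n=[T-5b,T-b/2].
\]
Here $\beta$ will be the speed of the front. Note that
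$60N\sigma\le1/K\le\sigma^{9/10}/3$. Call $n$ \emph{good} if
\begin{equation}\label{eq:good}
\int_{J_n}D\le\frac{Kb}{16}=\frac{\eps^3}{160N}.
\end{equation}
Let $n$ be good, and take $G$, $\tau$, $t_c$ and $t_*$ from Lemma~\ref{lem:clock}. They
do not depend on the ball. We claim that
\begin{equation}\label{eq:grow}
\int_{|t-t_*|\le\sigma^2}\int_{B(x_0,\rho^+)}|\omega|^2\le\sigma^{20},\qquad
\rho^+=\min\{\rho+\beta b/4,\ r_0-2\sigma^{9/10}\}.
\end{equation}
In particular, $B(x_0,\rho^+)$ is $(n+1)$-quiet.

For $a\in\R$, let $\mathcal S(a)$ be the statement
\[
\int_J\int_{|x|\le a+\beta\tau(t)}|\omega|^2\le\sigma^{20}.
\]
It holds for $a\le\rho'$, by \eqref{eq:back}. Put
$\bar a=\min\{\rho'+\beta b/2,\ r_0-\sigma^{9/10}\}$. We prove that
\begin{equation}\label{eq:induct}
\mathcal S(a)\ \Longrightarrow\ \mathcal S(a+1/K)\qquad\text{when }\rho'\le a\le\bar a-2/K.
\end{equation}
Iteration then gives $\mathcal S(\bar a-2/K)$. Since $\beta\tau(t)\ge-\sigma$ for
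$|t-t_*|\le\sigma^2$, this implies \eqref{eq:grow}.

Assume $\mathcal S(a)$. Define the new front and the depth behind it by
\[
\varrho(t)=a+2/K+\beta\tau(t),\qquad\zeta(x,t)=\varrho(t)-|x|.
\]

\emph{Regularity behind the front.} We first show that, with a constant independent
of $\eps$,
\begin{equation}\label{eq:tame}
|\nabla^ju(x,t)|\lesssim(\beta/\zeta)^{(1+j)/2}\qquad
(|t-t_c|\le b,\ \ \sigma\le\zeta\le4\beta b,\ \ j\le3).
\end{equation}
Fix such a point $(x,t)$. Let $t_0$ be the largest element of $G$ with $t_0\le t$, so
that $t-t_0\le b/8$. Let $\theta_0=\zeta(x,t)/(4\beta)$, which lies in $[\sigma^2,b]$. The
interval $[t_0-2\theta_0,t]$ is contained in $J$. By Lemma~\ref{lem:clock}(1),
$\mathcal S(a)$ and Chebyshev's inequality, there is an admissible time
$t_1\in[t_0-2\theta_0,t_0-\theta_0]$ with
\begin{equation}\label{eq:slice}
D(t_1)\le8K,\qquad\int_{|x'|\le a+\beta\tau(t_1)}|\omega(x',t_1)|^2\,dx'\le4\sigma^{18}.
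\end{equation}
Put $\theta=t-t_1\ge\theta_0$. Since $t_0\in[t_1,t]$, we have $\int_{t_1}^tD\le K\theta$.
The clock runs backward on $(t_0,t)$, so
\begin{equation}\label{eq:depth}
\zeta(x,t_1)\ge\zeta(x,t)+\beta(t-t_0)-2\beta\theta_0=\beta(t-t_0+2\theta_0)\ge\beta\theta .
\end{equation}
It is enough to prove $|\nabla^ju(x,t)|\lesssim\theta^{-(1+j)/2}$.

If $64K^2\theta\le c_0$, this follows from (F1) and (F2), since
$\sqrt\theta\le1/K\le d(x)$.

Otherwise $L:=\beta\sqrt\theta/2\ge\sqrt{c_0}/(16\eps)$ is large, and
$\beta\theta\ge c_0/(64\eps K)\ge4/K$. By \eqref{eq:depth}, the ball
$U=B(x,\beta\theta/2)=B(x,L\sqrt\theta)$ then lies in the region of integration in
\eqref{eq:slice}. We check the hypotheses of Lemma~\ref{lem:persist}, with $B$ depending
only on $\Omega$. The first follows from $K\theta\le\sqrt\theta L$ and from
Lemma~\ref{lem:modulus} with $\beta/2\ge8K$ in place of $K$. The second follows from
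\[
\|u(t_1)\|_{L^2(U)}^2\lesssim L^2\theta\|u(t_1)\|_6^2\lesssim L^2\theta K\le\sqrt\theta L^3 .
\]
The third follows from \eqref{eq:slice}, since $L\le1/\sigma$ and $\theta\le1$. The lemma
gives the required bound, and \eqref{eq:tame} is proved.

\emph{Smallness behind the front.} Take $z$, $\varphi$ and $m$ from
Lemma~\ref{lem:front}. Let $\chi$ be a product of cutoffs in $z$ and $t$. We take it
supported in $\{N\sigma<z<3\beta b,\ |t-t_c|<b\}$ and equal to one on
$\{2N\sigma\le z\le2\beta b,\ |t-t_c|\le3b/4\}$. Since $\beta b=\eps^2/(10N)$, its support
lies in $\mathcal D$. It also lies in the interior of the region in \eqref{eq:tame}.
There \eqref{eq:vort} holds, and
\[
|u|^2\lesssim\beta/z=\eps m,\qquad|\nabla u|^2\lesssim(\beta/z)^2\le\eps m\sigma^{-2}.
\]
Apply \eqref{eq:carleman} to $\chi\omega$. For small $c_1$ the terms
$u\cdot\nabla(\chi\omega)$ and $\chi\omega\cdot\nabla u$ are absorbed by the left side. Also
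$m\sigma^{-2}\ge1$, $|u|+|\nabla\chi|\lesssim\sigma^{-1}$ and
$|\partial_t\chi|+|\Delta\chi|\lesssim\sigma^{-2}$. Hence
\[
\iint e^{2\varphi}\chi^2|\omega|^2\lesssim
\iint_{\mathcal E}e^{2\varphi}\bigl(\sigma^{-4}|\omega|^2+\sigma^{-2}|\nabla\omega|^2\bigr),
\]
where $\mathcal E$ is the support of the derivatives of $\chi$.

On the part of $\mathcal E$ where $z\le2N\sigma$, we have $e^{2\varphi}\le\sigma^{-4}$. By
\eqref{eq:tame}, $|\omega|\lesssim\sigma^{-2}$ and $|\nabla\omega|\lesssim\sigma^{-3}$. This
part contributes $O(\sigma^{-12})$.

For the rest of $\mathcal E$, recall that $\varrho\le\rho'+\beta b/2$ at all times, and that
$\varrho\le\rho'$ when $|t-t_c|\ge3b/4$. Therefore
\begin{equation}\label{eq:inside}
\rho'-|x|\ge\zeta/2\qquad\text{if }z\ge2\beta b\text{ or }|t-t_c|\ge3b/4 .
\end{equation}
At such points of $\mathcal E$ we have $2\varphi\le8(\rho'-|x|)/\sigma$. By
\eqref{eq:back} they contribute at most $1$.

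Where $\zeta\ge1/K$ and $\chi=1$, we have $z\ge50N\sigma$ and so
$e^{2\varphi}\ge\sigma^{-36}$. The integral of $|\omega|^2$ over this set is therefore
$O(\sigma^{24})$. By \eqref{eq:inside}, the rest of $\{\zeta\ge1/K,\ t\in J\}$ lies in
$\{|x|\le\rho'\}$ and contributes at most $\sigma^{21}$. This proves
$\mathcal S(a+1/K)$, and with it \eqref{eq:induct} and \eqref{eq:grow}.

\medskip
\noindent\textbf{Step 4: quiet balls fill the domain.}
The intervals $J_n$ are disjoint, $\int_0^\infty D\le M^2$, and $N=n\log(10/\eps)$. So
\eqref{eq:good} gives
\[
\sum_{n\text{ not good}}\frac1n\le M^C .
\]
The gain $\beta b/4$ in \eqref{eq:grow} equals $c_*/n$, where
$c_*=\eps^2/(40\log(10/\eps))\ge M^{-C}$. Consequently there is an integer
$\Gamma\le\exp(M^C)$, depending only on $\Omega$ and $M$, such that
\begin{equation}\label{eq:harmonic}
\sum_{l\le n<\Gamma l,\ n\text{ good}}\frac{c_*}n\ge1
\qquad\text{whenever }n_0\le l\text{ and }\Gamma l\le n_1 .
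\end{equation}

Suppose that $x_0\in\Omega_0$ and that $B(x_0,r_0/2)$ is $l$-quiet. For $n=l,l+1,\dots$
apply Step 3 when $n$ is good and Step 2 otherwise. The total loss of radius is at
most $\sum\sigma_n^{1/7}\le r_0/8$, so the radii stay in $[r_0/4,r_0]$. By
\eqref{eq:harmonic}, there is a first good index $n(l)<\Gamma l$ at which
\begin{equation}\label{eq:cap}
\text{\eqref{eq:grow} holds with }\rho^+=r_0-2\sigma_{n(l)}^{9/10}.
\end{equation}
The sequence of radii does not depend on $x_0$, so neither does $n(l)$. Continuing
with Step 2 alone, we find that $B(x_0,3r_0/4)$ is $\Gamma l$-quiet. So is
$B(x_1,r_0/2)$ for every $x_1$ with $|x_1-x_0|\le r_0/4$.

Since $\Omega_0$ is connected, there is an integer $P\lesssim r_0^{-3}$ such that any two
of its points are joined by a chain of $P$ steps in $\Omega_0$, each of length at most
$r_0/4$. Repetitions are allowed. Define
\[
n_1=\Gamma^{P+1}n_0\le\exp(M^C).
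\]
Starting from Step 1, we conclude that $B(x_0,r_0/2)$ is $\Gamma^Pn_0$-quiet for every
$x_0\in\Omega_0$. Hence \eqref{eq:cap} holds for all $x_0\in\Omega_0$ at the single index
$n=n(\Gamma^Pn_0)<n_1$.

From now on $\sigma$, $b$, $K$ and $t_*$ refer to this index. The set
$\{d\ge3\sigma^{9/10}\}$ is covered by the $O(\sigma^{-3})$ balls
$B(x_0,r_0-2\sigma^{9/10})$ centered on a $\sigma$-net of $\Omega_0$. Since $t_*\in G$, we
obtain
\[
\int_{|t-t_*|\le\sigma^2}\int_{\{d\ge3\sigma^{9/10}\}}|\omega|^2\lesssim\sigma^{17},\qquad
\int_{|t-t_*|\le\sigma^2}D\le2K\sigma^2 .
\]
So there is an admissible time $t_2\in[T-2b,T-b]$ with
\begin{equation}\label{eq:thin}
\|\omega(t_2)\|_{L^2(\{d\ge3\sigma^{9/10}\})}\le\sigma,\qquad D(t_2)\le4K\le1/\sigma .
\end{equation}

\medskip
\noindent\textbf{Step 5: the wall layer carries too little energy.}
The weak formulation gives $|\langle u(t_2),\xi_i\rangle|\lesssim\eta+M^2\sigma$. By
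Lemma~\ref{lem:layer} and \eqref{eq:thin},
\[
\|u(t_2)\|_2\lesssim\sigma^{9/10}\sigma^{-1/2}+\eta+M^2\sigma\lesssim\sigma^{2/5}.
\]
By \eqref{eq:energy} there is an admissible time $t_3\in(t_2,t_2+b/2)$ with
\[
\|u(t_3)\|_2\le1,\qquad
\|u(t_3)\|_2\|\nabla u(t_3)\|_2\le C\sigma^{4/5}b^{-1/2}\le c_0 .
\]
By (F1), $u$ is strong on $[t_3,\infty)$ and $\int_{t_3}^\infty\|u\|_\infty^2\le1$. Note
that $T-t_3\ge b/2$. Continuity and the minimality of $T$ give $\|u(T)\|_2=\eta$.

We finish with the classical Dirichlet quotient argument \cite{bt,fs}. Let $A$ be
the Stokes operator and $\Lambda=D/\|u\|_2^2$. For $t\ge t_3$, as long as $u\ne0$, we have
$(\log\|u\|_2)'=-\Lambda$ and
\[
\Lambda'=-\frac{2\|(A-\Lambda)u\|_2^2+2\langle u\cdot\nabla u,(A-\Lambda)u\rangle}{\|u\|_2^2}
\le\tfrac12\|u\|_\infty^2\Lambda .
\]
Thus $\Lambda(t)\le2\Lambda(t')$ for $t\ge t'\ge t_3$, and $u$ never vanishes. Moreover
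$\int_{t_3}^T\Lambda\le\log(1/\eta)=\sigma_{n_1}^{-2}$. It follows that
$\Lambda(t)\le4b^{-1}\sigma_{n_1}^{-2}\le\sigma_{n_1}^{-4}$ for $t\ge T$. Since
$\|u(t)\|_2\ge\eta$ for $t\le T$, we conclude that
\[
\|u(t)\|_2\ge\exp\bigl(-(1+t)\sigma_{n_1}^{-4}\bigr)\qquad\text{for all }t\ge0 .
\]
Finally, $\sigma_{n_1}^{-4}=(10/\eps)^{4n_1}\le\exp\exp(M^C)$. This proves
\eqref{eq:main}. The last assertion follows because every nonzero $u_0\in H$ satisfies
the hypotheses for some $M$.
\end{proof}

\begin{remark}[Scope of the Theorem]
The bound is uniform over all suitable solutions with the given datum, so it does
not rely on uniqueness. We do not claim that the double exponential is optimal. The
local energy inequality is essential to Step 1 and Lemma~\ref{lem:persist}, and we do
not know whether the theorem holds for Leray--Hopf solutions that are not suitable.
The theorem gives backward uniqueness for the state of rest only. It does not
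decide whether two nonzero solutions can merge at a singular time, nor whether
singularities occur.
\end{remark}

\section{Consequences}

Theorem~\ref{thm:main} extends two classical properties of strong solutions, due to
Masuda \cite{masuda} and to Foias and Saut \cite{fs}, to solutions with singularities.

\begin{corollary}
Let $u$ be a suitable Leray--Hopf solution of \eqref{eq:ns} with $u_0\ne0$.
\begin{enumerate}
\item For every $t>0$, including the singular times, $u(x,t)\ne0$ for almost every
$x\in\Omega$.
\item There are an eigenvalue $\lambda$ of the Stokes operator and a corresponding
nonzero eigenfunction $\Phi$ such that $e^{\lambda t}u(t)\to\Phi$ in $H$ as $t\to\infty$.
With $M$ as in Theorem~\ref{thm:main}, we have $\lambda\le\exp\exp(M^C)$.
\item The energy clock satisfies \eqref{eq:clock}, and $\vartheta(t)-\lambda t$ has a
finite limit as $t\to\infty$.
\end{enumerate}
\end{corollary}

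\begin{proof}
(1) By (F3), the interior singular points at time $t$ form a relatively closed set of
zero length. Its complement in $\Omega$ is therefore connected. A locally bounded
solution is real analytic in $x$ \cite{kahane}, so $u(\cdot,t)$ is analytic on this
complement. It is not identically zero, by Theorem~\ref{thm:main}. Hence its zero set
has measure zero.

(2) By \eqref{eq:energy} and (F1), $u$ is strong on some half-line. By
Theorem~\ref{thm:main} it is nonzero there. The stated convergence is the theorem of
Foias and Saut \cite{fs} for nonzero global strong solutions. The bound on $\lambda$
follows from \eqref{eq:main}.

(3) This follows from (2), \eqref{eq:main} and the classical bound
$\|u(t)\|_2\le e^{-\lambda_1t}\|u_0\|_2$.
\end{proof}

\section{The Front-Advancing Algorithm}

Algorithm~\ref{alg} summarizes how Steps 2--4 enlarge one ball. It records the order
of the deductions and is not a numerical scheme.

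\begin{algorithm}[H]
\caption{Growth of a quiet ball}\label{alg}
\begin{algorithmic}[1]
\Require An $l$-quiet ball $B(x_0,r_0/2)$ with $x_0\in\Omega_0$
\Ensure An index $n<\Gamma l$ at which \eqref{eq:cap} holds
\State $\rho\gets r_0/2$
\For{$n=l,l+1,\dots$}
\State Obtain \eqref{eq:back} from the smallness of $u(T)$
\If{$n$ is good}
\State Build the signed clock $\tau$ from the dissipation on $J_n$
\State Raise the front $a+\beta\tau(t)$ in steps of $1/K$, using \eqref{eq:induct}
\State $\rho\gets\min\{\rho+c_*/n,\ r_0-2\sigma_n^{9/10}\}$
\If{$\rho=r_0-2\sigma_n^{9/10}$} \Return $n$ \EndIf
\Else
\State $\rho\gets\rho-\sigma_n^{1/7}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\end{document}
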